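# The Exact Number of Effective Parameters of a Wide Sigmoidal Perceptron on an Arbitrary Pattern Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a multi-layer perceptron (MLP) with $N$ inputs, one layer of $N_h$ logistic units, and a linear output without threshold. Its number of effective parameters on a pattern set is the largest rank of the Jacobian of its outputs. We show that for $N_h\ge 2000(N+1)^{11}$ this number is given exactly, on every finite set of distinct patterns, by counting weights on affine subspaces. For arbitrary $N_h$ the count is correct to within $(N+1)^2$, and for each pattern set it is exact at all but at most $2(N+1)^2$ widths. This determines, to within $N+1$ units, the least width that stores an open set of output vectors. The determination is exact when the predicted width is at least $2000(N+1)^{11}$. Twice that least width stores all output vectors. For exponential units the corresponding count fails at arbitrarily large widths.

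## I. Introduction

The classical lower bound on the pattern storage of the MLP counts only its output weights [1,2]. Gopalakrishnan, Jiang, Chen and Manry [3] asked whether the total number of weights can be reached, and tied the answer to the number of effective parameters. They built cubic networks in which no weight is wasted. In degree four they met Clebsch's theorem [4], in which a hidden algebraic dependence makes the weight count wrong.

Later work reaches a constant fraction of the weight count for patterns in general position [5,6]. The closest result is that of Madden and Thrampoulidis [7]. For a non-polynomial analytic activation and generic patterns, they show that the Jacobian with respect to the input weights has the largest rank its size allows. This does not decide the question for a given pattern set, such as one with binary or quantized inputs. In algebraic geometry, Alexander and Hirschowitz [8] listed all dependences of Clebsch's type for powers of linear forms. Mohammadi, Sidman and Theran [9] study when the natural matroid count is correct, and give toric examples where it is not.

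Here we prove that a sufficiently wide logistic network has no hidden dependences on any pattern set. Weights are wasted only when the network has more of them than it needs, or when too many patterns lie in one affine subspace. Section II states the bounds. Section III treats exponential units, which give the count up to a bounded error. Section IV uses the saturation of the sigmoid to remove that error. Examples are given in section V.

## II. Bounds on Pattern Storage

Let $X$ index $N_v$ distinct patterns in $\mathbb R^N$, where $N\ge1$. We give each pattern a leading coordinate 1 and call the resulting vector $x_j$, so that each weight vector $w_i$ includes a threshold. The network is

$$f(x)=\sum_{i=1}^{N_h}c_i\,\sigma(w_i\cdot x),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}$$

It has $N_w=N_h(N+2)$ weights. The *number of effective parameters* $N_e$ is the largest rank of the Jacobian of $(f(x_j))_{j\in X}$ with respect to all the weights. An output threshold and direct input connections, which [3] allows, would raise $N_e$ by at most $N+1$.

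For $S\subseteq X$, let $r(S)$ be the rank of the vectors $x_j$, $j\in S$. A nonempty $S$ spans an affine subspace of dimension $r(S)-1$. Define

$$S_u=\min\Big\{N_v,\ \min_{\emptyset\ne S\subseteq X}\big[\,N_v-|S|+N_h\,(r(S)+1)\,\big]\Big\}. \tag{2}$$

**Lemma 1.** $N_e\le S_u$.

*Proof.* On $S$, unit $i$ depends only on $c_i$ and on $r(S)$ linear functions of $w_i$. The rows of the Jacobian indexed by $S$ therefore have rank at most $N_h(r(S)+1)$. Every other row adds at most one. ∎

**Theorem 1.** If $N_h\ge2000(N+1)^{11}$, then $N_e=S_u$ for every finite set of distinct patterns.

**Theorem 2.** For every finite set of distinct patterns and every $N_h$, we have $N_e\ge S_u-(N+1)^2$. For a given pattern set, $N_e=S_u$ for all but at most $2(N+1)^2$ values of $N_h$.

The least width for which $S_u=N_v$ is

$$N_h^*=\max_{\emptyset\neq S\subseteq X}\left\lceil \frac{|S|}{r(S)+1}\right\rceil .$$

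**Corollary.** With fewer than $N_h^*$ hidden units, the output vectors that can be stored have measure zero. With $N_h^*+N+1$ units they contain a nonempty open set. If $N_h^*\ge2000(N+1)^{11}$, then $N_h^*$ units suffice for this. In either case twice as many units store every real output vector exactly.

In the proofs we write

$$n=N_v,\qquad m=N_h,\qquad d=N+1,\qquad a_{ij}=e^{w_i\cdot x_j}.$$

*Generic* means outside a set of measure zero, and never refers to the patterns. A matrix with analytic entries takes its largest rank on an open set of full measure. Each rank condition used below therefore holds generically or fails generically.

We use three standard facts about matroids [10,11,12].

* **(M1)** Let $\phi$ be an integer-valued, nondecreasing, submodular function on the subsets of $X$, with $\phi(\emptyset)=0$. The sets $I$ with $|S|\le\phi(S)$ for all $S\subseteq I$ are the independent sets of a matroid. Its rank is $\min_S\,(|X\setminus S|+\phi(S))$.
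* **(M2)** If every subfamily $S$ of a finite family of vectors has at most $k\cdot\operatorname{rank}S$ members, then the family can be partitioned into $k$ independent sets.
* **(M3)** If the elements of a matroid have distinct real weights, it has a unique lightest basis. The complement is the unique heaviest basis of the dual matroid. Each element of the complement is the heaviest element of some circuit.

We may take all $c_i\ne0$. Since $\sigma-\sigma'=\sigma^2$, column operations then turn the Jacobian into

$$\Big[\ \big(\sigma'(w_i\cdot x_j)\,x_j^T\big)_{j,i}\ \Big|\ \big(\sigma(w_i\cdot x_j)^2\big)_{j,i}\ \Big]. \tag{3}$$

With $\chi(t)=(1+e^t)^{-2}$, we have $\sigma'(t)=e^t\chi(t)$ and $\sigma(t)^2=e^{2t}\chi(t)$.

## III. Storage with Exponential Units

### A. Sums of Translated Subspaces

Let $D\subseteq X$, and let $e_j$ denote the coordinate vectors of $\mathbb R^D$. A *translate* of a subspace $E\subseteq\mathbb R^D$ is $E(w)=\operatorname{diag}(e^{w\cdot x_j})E$. Given a list of translates, a *relation* is an equation $\sum_i y_i=0$ with one vector $y_i$ from each. A pattern $j$ is *active* if, in some relation, some $y_i$ has a nonzero $j$-th coordinate.

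**Lemma 2.** Let $E_1,\dots,E_T\subseteq\mathbb R^D$ have dimension at most $\delta$. Let $A$ be the sum, over all $t$, of $\mu_t$ generic translates of $E_t$.

(a) If $A$ contains no $e_j$, then $\dim A\ge\sum_t\mu_t\dim E_t-T\delta^2$.

(b) If every $j\in D$ is active, then $A$ has codimension at most $T\delta^2$.

The proof is the stationarity argument of Blomenhofer and Casarotti [13], who trace it to Ådlandsvik and Nenashev. We apply it to a group of diagonal matrices.

*Proof.* Let $A^+$ be obtained from $A$ by adding $\delta$ further generic translates of each $E_t$. We first show:

$$\text{if } A^+ \text{ contains no } e_j, \text{ then the sum defining } A \text{ is direct.} \tag{4}$$

Suppose a summand $E_t(w_0)$ meets the sum $A_0$ of the others nontrivially. Let $A_q$ be $A_0$ plus $q$ further translates of each subspace. The generic dimension of $E_t(w_0)\cap A_q$ is nondecreasing in $q$ and lies between 1 and $\delta$. It is therefore the same at $q$ and $q+1$ for some $q<\delta$.

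For this $q$, adding one generic translate to $A_q$ leaves the intersection unchanged. By symmetry, so does exchanging a summand of $A_q$ for a new generic translate of the same subspace. Exchange all the summands in turn. By Fubini's theorem we obtain a fixed vector $v\neq0$ that lies in $A_q$ for almost all choices of its weights.

The vectors with this property form a subspace. It is invariant under $\operatorname{diag}(e^{b\cdot x_j})$, because this matrix merely adds $b$ to all the weights. For suitable $b$ the matrix has distinct eigenvalues, so the subspace contains some $e_j$. Then $e_j\in A^+$, which proves (4).

For (a), discard all translates of any $E_t$ with $\mu_t<\delta$, and remove $\delta$ translates of each other $E_t$. By (4) the remaining sum is direct. The removed summands have total dimension at most $T\delta^2$.

For (b), let $D'=\{j:e_j\notin A^+\}$. Since $A^+$ contains $\mathbb R^{D\setminus D'}$, its projection to $\mathbb R^{D'}$ contains no coordinate vector. By (4) the projected summands of $A$ form a direct sum, so no pattern of $D'$ is active. Hence $D'$ is empty and $A^+=\mathbb R^D$. Finally, $\dim A^+-\dim A\le T\delta^2$. ∎

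### B. The Core of a Pattern Set

Call $C\subseteq X$ a *core* if it maximizes $|C|-(m+d)\,r(C)$. It may be empty. Put

$$Q=X\setminus C,\qquad \rho(S)=r(S\cup C)-r(C)\quad (S\subseteq Q).$$

Thus $\rho$ is rank modulo the span of $C$. Maximality gives

$$|S|\le(m+d)\,\rho(S)\qquad(S\subseteq Q). \tag{5}$$

Let $U$ be the space of weight vectors orthogonal to $C$. For $G\subseteq Q$, let $U(G)$ be the subspace of $U$ orthogonal to $G$. It has codimension $\rho(G)$ in $U$.

**Lemma 3.** For generic weights, the matrix $(a_{ij}x_j^T)_{j\in C,\ i\le m}$ has rank $m\,r(C)$.

*Proof.* Its column space is a sum of $m$ translates of $\{(u\cdot x_j)_{j\in C}:u\in\mathbb R^d\}$. Suppose the sum is not direct. Let $D\neq\emptyset$ be its active set, and put $G=C\setminus D$ and $\delta=r(C)-r(G)$.

Every relation uses only vectors $u$ orthogonal to $G$. These vectors define a subspace of $\mathbb R^D$ of dimension $\delta$. Its $m$ translates have a sum that is not direct, and every $j\in D$ is active. Lemma 2(b) gives
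$$|D|\le m\delta-1+\delta^2<(m+d)\delta.$$
So $G$ gives a larger value than $C$ in the definition of a core, a contradiction. ∎

*Proof of Theorem 2.* Let all thresholds tend to $-\infty$ and rescale the columns. The matrix (3) tends to $[H\,|\,K]$, where $H=(a_{ij}x_j^T)$ and $K=(a_{ij}^2)$. Let $h$ be the generic rank of $H$. We claim that

$$N_e\ge\min(n,\ h+m). \tag{6}$$

After deleting some rows outside a row basis of $H$, we may assume $n-h\le m$. Keep $h$ independent columns of $H$ and $n-h$ columns of $K$. Choose $\beta\in\mathbb R^d$ for which the numbers $\beta_j=\beta\cdot x_j$ are distinct, and write $\beta(E)=\sum_{j\in E}\beta_j$.

Replace each $w_i$ by $w_i+\tau\beta$, and divide row $j$ by $e^{\tau\beta_j}$. The Laplace expansion of the determinant becomes
$$\sum_{|E|=n-h}\pm\, e^{\tau\beta(E)}\det K_E\,\det H_{X\setminus E},$$
where subscripts select rows. Each $\det K_E$ is generically nonzero, since its terms are distinct exponential functions of the weights. By (M3), one nonzero term dominates as $\tau\to\infty$. This proves (6). The use of a dominant term is in the spirit of Draisma's tropical method [14].

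Let $S$ consist of those $j$ for which $e_j$ is outside the column space of $H$. If $S$ is empty, then $N_e=n$. Otherwise apply Lemma 2(a) to the projection of that space onto $\mathbb R^S$. With (6), this gives

$$N_e\ge\min\{n,\ n-|S|+m(r(S)+1)-r(S)^2\}, \tag{7}$$

which proves the first assertion.

The function $\mu\mapsto\max_S(|S|-\mu r(S))$ is convex and piecewise linear, with at most $d$ corners. For all but at most $2d^2$ integers $m$, it is linear on $[m-d,m+d]$. For such $m$, one set $C$ is a maximizer on the whole interval. This set is a core, and $|S|\le(m-d)\rho(S)$ for all $S\subseteq Q$.

Consider the columns of $H$ obtained from directions in $U$. They vanish on $C$, and we claim that they span $\mathbb R^Q$. Otherwise Lemma 2(a), applied as above, gives a nonempty $S\subseteq Q$ with $|S|>m\rho(S)-\rho(S)^2\ge(m-d)\rho(S)$. With Lemma 3 we conclude that $h=m\,r(C)+|Q|$. Now (6) gives $N_e\ge S_u$. ∎

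## IV. Storage with Sigmoidal Units

From now on $m\ge2000d^{11}$. Fix a core $C$, and for $S\subseteq Q$ define the *deficit*
$$\operatorname{def}(S)=m\rho(S)-|S|.$$
By (M1), the sets all of whose subsets have nonnegative deficit are the independent sets of a matroid $\mathcal M$ on $Q$.

Exponential units can lose rank on sets of small deficit. To repair this, we make all units steep in a common direction $\beta$. After rescaling, each sigmoid becomes an exponential cut off at a level of our choice, and its value at the cut is a free parameter. We first choose the direction and the cuts.

### A. Ordering the Patterns

**Lemma 4.** Let a finite family of vectors in a real space $W$ contain $M$ disjoint bases, and let $M>2k$. There is a linear functional $h$ such that, outside every hyperplane of $W$, the family has more than $k$ members with $h<0$.

*Proof.* We use induction on $\dim W$, the case $W=0$ being empty. Some functional $h_1$ is negative on at least half the members of the bases, hence on more than $k\dim W$ vectors. Take a minimal subspace $W'$ containing more than $k\dim W'$ of these vectors. It is nonzero, and each of its hyperplanes misses more than $k$ of them.

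The induction hypothesis gives a functional $h_2$ for $W/W'$. Put $h=h_1+\tau h_2$ with $\tau$ large. A hyperplane containing $W'$ misses more than $k$ vectors with $h_2<0$. Any other hyperplane misses more than $k$ vectors of $W'$ with $h_1<0$. All these vectors have $h<0$. ∎

Given $\beta$, call pattern $j$ *positive* or *negative* according to the sign of $\beta_j=\beta\cdot x_j$. A *run* is a set of consecutive patterns of $Q$ in the order of the $\beta_j$.

**Lemma 5.** There are $\beta\in\mathbb R^d$ and $Z\subseteq Q$ with the following properties.

(a) The $\beta_j$, $j\in X$, are distinct, and $|\beta_j+1|<1/(8n)$ for $j\in C$.

(b) $Z$ consists of positive patterns, is a union of at most $d$ runs, and has $|Z|\le100d^6$.

(c) If $S\subseteq Q$ has $\operatorname{def}(S)\le350d^{10}$, then its negative patterns have the same rank $\rho$ as $S$.

(d) If $S,G\subseteq Q$ have deficits less than $(d+1)d^2$ and $\rho(S)>\rho(G)$, then $Z$ meets $S\setminus G$.

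*Proof.* We first show that all sets of small deficit are nearly unions of a few fixed layers. We then choose $\beta$ to cut every layer.

*Layers.* By (5) and (M2), partition $Q$ into sets $B_1,\dots,B_{m+d}$, each independent modulo the span of $C$. Say that $B_p$ *fits* $S$ if $|B_p\cap S|=\rho(S)$. Summing over $p$ shows that

$$\text{at most } \operatorname{def}(S)+d^2 \text{ of the } B_p \text{ fail to fit } S. \tag{8}$$

If $B_p$ fits $S$ and $S'$, it fits $S\cup S'$. It also fits $S\cap S'$, because the spans of two subsets of an independent set meet in the span of their intersection.

Put $\Delta=400d^{10}$. Take a longest chain $\emptyset=F_0\subset\dots\subset F_s\subseteq Q$, with strictly increasing ranks, such that all but at most $s\Delta$ of the $B_p$ fit every $F_l$. Then $s\le d$. Call $p$ *good* if $B_p$ fits every $F_l$. The number $M$ of good indices satisfies
$$M\ge m-d\Delta\ge 0.8\,m>2d\Delta .$$

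Let $W_l=\operatorname{span}(C\cup F_l)/\operatorname{span}(C\cup F_{l-1})$. For good $p$, the set $B_{pl}=B_p\cap(F_l\setminus F_{l-1})$ is a basis of $W_l$. Define *layer $l$* to be the union of these $M$ bases.

Suppose $\operatorname{def}(S)\le350d^{10}$. By (8), all but at most $\Delta$ good indices fit $S$. For each such $p$, the set $B_p$ fits $F_{l-1}\cup(S\cap F_l)$, whose rank is therefore $\rho(F_{l-1})+|B_{pl}\cap S|$. This rank cannot lie strictly between $\rho(F_{l-1})$ and $\rho(F_l)$, or the chain could be lengthened.

Consequently, either $B_{pl}\subseteq S$ for all these $p$, or $B_{pl}\cap S=\emptyset$ for all of them. In the first case we say that $S$ *holds* layer $l$. The same argument applied to $F_s\cup S$ gives $B_p\cap S\subseteq F_s$. Hence

$$\rho(S)=\sum_{l\text{ held by }S}\dim W_l. \tag{9}$$

*The direction.* Start with $\beta=(-1,0,\dots,0)$, so that every $\beta_j=-1$. For $l=1,\dots,s$ in turn we arrange that

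1. layer $l$ has at least $M/4$ positive patterns, and
2. layer $l$ has more than $d\Delta$ negative patterns outside each hyperplane of $W_l$.

These conditions, and the inequality in (a), survive small perturbations of $\beta$.

At step $l$, take $h$ from Lemma 4 with $k=d\Delta$, perturbed so as to be nonzero on the whole layer. Extend it to a functional on $\mathbb R^d$ vanishing on $C\cup F_{l-1}$. Replacing $\beta$ by $\beta+\tau h$ then preserves what has already been arranged. For large $\tau$, condition 2 holds. If condition 1 also holds, the step is complete.

Otherwise $h<0$ on more than $3M/4$ patterns of the layer, and these are positive when $\tau$ is very negative. No two $x_j$ are proportional. After a small perturbation of $\beta$, the patterns of the layer therefore change sign one at a time as $\tau$ varies. Choose $\tau$ so that exactly $\lceil M/4\rceil$ are positive and the rest are negative. Each hyperplane misses at least $M$ patterns of the layer, hence at least $M/2>d\Delta$ negative ones. Both conditions now hold.

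A last perturbation gives (a). A set $S$ as in (c) omits at most $d\Delta$ patterns of each layer it holds. By condition 2, its negative patterns in that layer span $W_l$. With (9), this proves (c).

*The runs.* Cut the positive patterns of $Q$ into runs of length $\ell=100d^5$, the last possibly shorter. Since $|Q|\le2md$, there are at most $3md/\ell$ runs. Each layer has at least $m/8$ positive patterns, so some run contains at least $\ell/(24d)>4d^4$ of them. Choose one such run for each layer, and let $Z$ be their union. This gives (b).

For (d), equation (9) shows that some layer is held by $S$ and not by $G$. By (8), fewer than $4d^3$ of the $B_p$ fail to fit $S$ or $G$. So fewer than $4d^4$ patterns of that layer lie outside $S\setminus G$, and its chosen run meets $S\setminus G$. ∎

### B. Truncated Units

Fix $\beta$ and $Z$ as in Lemma 5. For each $p\in Z$, set aside $3d^3$ hidden units and say that they are *cut at $p$*. This uses $k\le300d^9$ units. The others are *uncut*.

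For a unit cut at $p$, let $P_i=\{j\in Q:\beta_j\le\beta_p\}$ and

$$\chi_{ij}=\begin{cases}1,&\beta_j<\beta_p,\\ \kappa_i,&j=p,\\ 0,&\beta_j>\beta_p,\end{cases}$$

where $\kappa_i\in(0,1)$ is a free parameter. For an uncut unit, let $P_i=Q$ and $\chi_{ij}=1$. Every $P_i$ contains all the negative patterns of $Q$. Define

$$\Phi:U^m\to\mathbb R^Q,\qquad (\Phi u)_j=\sum_i\chi_{ij}\,a_{ij}\;u_i\cdot x_j. \tag{10}$$

**Lemma 6.** For generic $w$ and $\kappa$, a set of rows of $\Phi$ is linearly independent exactly when it is independent in $\mathcal M$.

*Proof.* The rows indexed by $S$ have rank at most $m\rho(S)$, which gives one direction.

For the other, suppose that $S$ is independent in $\mathcal M$ and is minimal with generically dependent rows. Let $\Phi_S$ consist of these rows. It has rank $|S|-1$, and $\omega^T\Phi_S=0$ for a vector $\omega$ with no zero coordinate. In particular, its image contains no $e_j$.

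Let $G$ be the set of $j\in S$ such that, generically,
$$u_i\cdot x_j=0\quad\text{for all } u\in\ker\Phi_S \text{ and all } i \text{ with } j\in P_i .$$
Put $D=S\setminus G$.

Suppose we restrict each $u_i$ to a subspace $U_i\subseteq U(G\cap P_i)$, in such a way that $\prod_iU_i$ still contains $\ker\Phi_S$. The rank then falls by $\sum_i\operatorname{codim}U_i$, where codimensions are taken in $U$. The new image $A$ lies in $\mathbb R^D$. Thus

$$|D|-\dim A=1+\sum_i\operatorname{codim}U_i-|G|. \tag{11}$$

*Step 1: rough bounds on the deficits.* Apply Lemma 2(a) to the uncut units on $S$. It gives $|S|>(m-k)\rho(S)-d^2$, so
$$\operatorname{def}(S)\le kd+d^2\le350d^{10}.$$

Next take $U_i=U(G\cap P_i)$. On the rows $D\setminus Z$ no $\kappa_i$ appears, and the units contribute generic translates of at most $|Z|+1$ fixed subspaces. Every such row is active, by the definition of $D$. Lemma 2(b) gives $|D|-\dim A\le(|Z|+1)d^2+|Z|$. The right side of (11) is at least $\operatorname{def}(G)-kd$. Therefore
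$$\operatorname{def}(G)\le kd+(|Z|+1)d^2+|Z|\le350d^{10}.$$

Lemma 5(c) now shows that, for every $i$,

$$\rho(S\cap P_i)=\rho(S),\qquad U(G\cap P_i)=U(G). \tag{12}$$

With $U_i=U(G)$, the right side of (11) is $1+\operatorname{def}(G)\ge1$. So $D$ is nonempty. No pattern of $D$ is orthogonal to $U(G)$, and hence $\rho(S)>\rho(G)$.

*Step 2: the set $D$ misses $Z$.* Near generic parameters the rank of $\Phi_S$ is constant. Any kernel vector $u$ therefore extends to a smooth family of kernel vectors. Let unit $i$ be cut at $p\in S$. Differentiate $\Phi_Su=0$ with respect to $\kappa_i$ and multiply by $\omega^T$. The result is $\omega_p\,a_{ip}\,u_i\cdot x_p=0$, so

$$u_i\cdot x_p=0. \tag{13}$$

Put $q=|D\cap Z|$. For a unit cut at $p\in D$, take $U_i=U(G\cup\{p\})$, which has codimension $\rho(G)+1$. For every other unit take $U_i=U(G)$. By (13), the product of these spaces contains the kernel.

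The restricted map involves no $\kappa_i$. Since $Z$ is a union of at most $d$ runs, there are at most $q+d+1$ distinct sets $P_i\cap D$. The additional restrictions create at most $q$ more subspaces. So $A$ is a sum of generic translates of at most $2q+d+1$ fixed subspaces of $\mathbb R^D$, and every row of $D$ is active. Lemma 2(b) and (11) give

$$1+\operatorname{def}(G)+3d^3q\ \le\ (2q+d+1)\,d^2. \tag{14}$$

If $q\ge1$, the right side is at most $(d+3)d^2q\le3d^3q$. This is impossible, since $\operatorname{def}(G)\ge0$. Hence $D\cap Z=\emptyset$, and (14) gives $\operatorname{def}(G)<(d+1)d^2$.

*Step 3: a sharp bound on the deficit of $S$.* Now every $U_i$ equals $U(G)$, and $A$ is a sum of translates of at most $d+1$ subspaces. By (12), each has dimension $\rho(S)-\rho(G)$. Since $A$ contains no $e_j$, Lemma 2(a) gives
$$|S|-1-m\rho(G)=\dim A\ \ge\ m\big(\rho(S)-\rho(G)\big)-(d+1)d^2 .$$
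So $\operatorname{def}(S)<(d+1)d^2$ as well. By Lemma 5(d), $Z$ meets $S\setminus G=D$. This contradicts Step 2. ∎

### C. Mapping to Sigmoidal Units

*Proof of Theorem 1.* Apply (M1) with $\phi(S)=m(r(S)+1)$ for nonempty $S$. It shows that some subset of $X$ of size $S_u$ satisfies

$$|S|\le m(r(S)+1)\quad\text{for all its subsets } S. \tag{15}$$

We may therefore assume that $X$ itself satisfies (15), and prove that (3) has rank $n$ for some weights. Choose $C$, $\beta$, $Z$ and the cut units for this $X$ as above. Fix generic $w$ and $\kappa$.

*The weights.* If unit $i$ is cut at $p$, put $\theta_i=\beta_p$, and choose $b_i$ with $\chi(w_i\cdot x_p+b_i)=\kappa_i$. If it is uncut, put $b_i=0$ and take $\theta_i$ positive and larger than every $\beta_j$. Give unit $i$ the net function

$$net_{ij}=w_i\cdot x_j+b_i+\tau(\beta_j-\theta_i). \tag{16}$$

As $\tau\to\infty$, we have $\chi(net_{ij})\to\chi_{ij}$. Every $\theta_i$ is positive, so Lemma 5(a) gives $\chi(net_{ij})=1+O(e^{-\tau/2})$ for $j\in C$.

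Divide row $j$ of (3) by $e^{\tau\beta_j}$ and rescale the columns. We obtain $[H\,|\,K]$, where now
$$H=\big(\chi(net_{ij})\,a_{ij}\,x_j^T\big),\qquad K=\big(e^{\tau\beta_j}\chi(net_{ij})\,a_{ij}^2\big).$$
Use a basis of $\mathbb R^d$ that ends with a basis of $U$, and list the rows of $C$ first. Then
$$H=\begin{pmatrix}H^0&0\\ *&H^1\end{pmatrix}.$$
The entries of $H$ stay bounded. We have $H^0=H^0_\infty+O(e^{-\tau/2})$, where $H^0_\infty$ has full column rank $m\,r(C)$ by Lemma 3. We also have $H^1\to\Phi$. For every $\tau$, rows of $H^1$ that are dependent in $\mathcal M$ are linearly dependent.

*A square submatrix.* Give pattern $j$ the weight $\beta_j$. Let $E_0\subseteq C$ be the complement of the lightest row basis of $H^0_\infty$. Let $E_1\subseteq Q$ be the complement of the lightest basis of $\mathcal M$. By (M1),
$$|E_0|=|C|-m\,r(C),\qquad |E_1|=\max_{S\subseteq Q}\big(|S|-m\rho(S)\big).$$
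Thus $|E_1|\le d^2$ by (5), and $E^*=E_0\cup E_1$ has at most $m$ elements by (15).

Every pattern of $E_1$ is positive. Indeed, it is the heaviest element of a circuit of $\mathcal M$. That circuit has deficit $-1$, so it meets $Z$ by Lemma 5(d) with $G=\emptyset$.

Keep all the columns through $H^0$. Keep $|Q|-|E_1|$ columns through $H^1$, chosen so that $\Phi$ is nonsingular on these columns and the rows $Q\setminus E_1$. Lemma 6 makes this possible. Finally, keep $|E^*|$ columns of $K$, at least $|E_1|$ of them from uncut units. The resulting $n\times n$ determinant is

$$\sum_{|E|=|E^*|}\pm\det K_E\,\det H_{X\setminus E}. \tag{17}$$

The term indexed by $E$ is $O(e^{\tau\beta(E)})$.

*The term of $E^*$.* The factor $\det H_{X\setminus E^*}$ has a nonzero limit. The factor $e^{-\tau\beta(E^*)}\det K_{E^*}$ tends to $\det(\chi_{ij}a_{ij}^2)$. The terms of this last determinant are multiples of distinct exponential functions of $w$. A term matching $E_1$ to uncut units has coefficient $\pm1$. So this limit is also nonzero for generic $w$.

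*The other terms.* There are three cases.

1. Suppose $|E\cap C|<|E_0|$. Then $H_{X\setminus E}$ has more than $m\,r(C)$ rows from $C$, and the term is zero.

2. Suppose $|E\cap C|>|E_0|$. If the term is nonzero, the chosen columns of $H^1$ are independent on $Q\setminus E$. So $Q\setminus E$ contains a basis of $\mathcal M$, and $E\cap Q$ is independent in the dual matroid. It extends to a dual basis by adding elements of $E_1$, all of which are positive. Hence $\beta(E\cap Q)\le\beta(E_1)$. Lemma 5(a) then gives $\beta(E)\le\beta(E^*)-3/4$.

3. Suppose $|E\cap C|=|E_0|$. Then $\det H_{X\setminus E}=\det H^0_{C\setminus E}\,\det H^1_{Q\setminus E}$. The term is zero unless $Q\setminus E$ is a basis of $\mathcal M$, so assume that it is. Then $\beta(E)\le\beta(E^*)+1/4$. If $C\setminus E$ is not a row basis of $H^0_\infty$, the term carries an extra factor $O(e^{-\tau/2})$. If it is a row basis, then (M3) gives $\beta(E)<\beta(E^*)$ unless $E=E^*$.

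Every term with $E\ne E^*$ is therefore $o(e^{\tau\beta(E^*)})$. So (17) is nonzero for large finite $\tau$, and the sigmoidal network (16) has a Jacobian of rank $n$. ∎

*Proof of the Corollary.* If $m<N_h^*$, the outputs on some set $S$ are smooth functions of fewer than $|S|$ parameters. They form a set of measure zero.

If $m\ge N_h^*+d$, every nonempty $S$ has $|S|\le m(r(S)+1)-r(S)^2$, and (7) gives $N_e=n$. If $m=N_h^*\ge2000d^{11}$, Theorem 1 gives the same. In both cases the stored outputs contain a ball about some vector $y_0$.

The last assertion uses the doubling argument found in [7]. Given $y$, choose $\lambda$ so large that $y_0+y/\lambda$ is in the ball. If $f$ stores this vector and $f_0$ stores $y_0$, then $\lambda(f-f_0)$ stores $y$ with $2m$ units. ∎

## V. Examples

The bound (2) equals the smaller of $N_v$ and $N_h+R$, where $R$ is the largest size of a union of $N_h$ affinely independent sets of patterns. For rational patterns it can therefore be computed in polynomial time by matroid partition [12].

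As a first example, let the patterns be in general position, so that any $N+1$ or fewer are affinely independent. Then $S_u=\min(N_v,N_w)$. At the widths of Theorem 1, no further genericity is needed for this count to be exact.

As a second example, suppose a group of affine maps permutes the patterns transitively. Averaging a basis over the group gives $|S|/r(S)\le N_v/r(X)$. It follows that $S_u=\min\{N_v,\ N_h(r(X)+1)\}$. The table gives the resulting widths for three such sets. At the widths of Theorem 1, their many affine dependences cost nothing beyond the dimension of their span.

| Pattern set | $N_v$ | $N_h^*$ |
|---|---|---|
| All binary words of length $N$ | $2^N$ | $\lceil 2^N/(N+2)\rceil$ |
| Binary words with $k$ ones, $0<k<N$ | $\binom Nk$ | $\lceil \binom Nk/(N+1)\rceil$ |
| All values of $q$ one-hot variables with $k$ levels | $k^q$ | $\lceil k^q/(q(k-1)+2)\rceil$ |

Table. The width $N_h^*$ for three discrete pattern sets

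The last example shows that section IV cannot be avoided. For the activation $e^t$, output weights duplicate thresholds. The natural count is then (2) with $r(S)$ in place of $r(S)+1$.

On the grid $\{0,1,2\}\times\{0,\dots,2k\}$ with $N_h=2k+1$, this count predicts full rank. However, there is a nonzero polynomial $p$ of bidegree $(1,k)$ vanishing at the $2k+1$ points $(e^{w_{i1}},e^{w_{i2}})$, where $w_{i1},w_{i2}$ are the input weights. The coefficient vector of $p^2$ is orthogonal to every column of the Jacobian. This known defect [15] occurs for every $k\ge1$. The same argument with a conic, five units and the 15-point triangular grid gives the theorem of Clebsch used in [3].

## VI. Conclusions

A logistic network with at least $2000(N+1)^{11}$ hidden units has exactly the number of effective parameters predicted by counting weights on affine subspaces, whatever its distinct patterns are. Dependences of Clebsch's type persist at arbitrarily large widths for exponential units, and it is the saturation of the sigmoid that removes them.

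The constant and exponent in Theorem 1 have not been optimized. Below that threshold, Theorem 2 leaves at most $2(N+1)^2$ widths undecided for each pattern set, and we do not know whether any of them is a true exception. We also have not determined whether the factor of two is needed to store all output vectors, and the construction gives no useful bound on the size of the weights.
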